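# Why the Angle Matters: A Short Proof for Forgetting in (Replay-based) Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan et al. (2025) study a two-layer convolutional network trained on two tasks in succession. Their main theorem says that forgetting is benign when the task signals form an acute or mildly obtuse angle, that it is harmful at large obtuse angles, and that replay enlarges the benign range. We give a short, self-contained proof in which one estimate covers the first task, the second task and replay. It yields all the stated angle ranges, loss bounds and iteration bounds, and shows that one stored example per label suffices for replay. One claim cannot be proved as printed: the exponent in the test-error bound is false in general. We give a counterexample, determine the correct exponent up to a logarithmic factor, and identify when the printed one holds.

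## 1. Introduction

In continual learning (CL), training on a new task can destroy what a model learned earlier. Replay counters this by mixing stored examples into the new training set. Wan et al. (2025), cited below as [W], analyze both effects in a convolutional neural network (CNN) that learns features.

Their proof treats acute angles, obtuse angles and replay separately. It imports the two-stage convergence theory of Cao et al. (2022), follows three types of neurons, and argues that a single neuron eventually dominates. We replace these steps by a bound on the *total gradient weight* that a class of examples can receive. This bound limits both noise memorization and the number of steps with large loss. The dependence on the angle then comes from a linear identity. The only results we import are standard concentration inequalities.

### 1.1. Problem Setup

**Definition 1.1.** Fix nonzero signals $\mu_1,\mu_2\in\mathbb R^d$, and let $\Pi$ project onto the orthogonal complement of their span. An example $(\mathbf x,y)\sim\mathcal D_k$ has a uniform label $y\in\{\pm1\}$ and two patches: $y\mu_k$, and an independent noise vector $\xi\sim N(0,\sigma_{p_k}^2\Pi)$.

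Task $k$ has a training set $S_k$ of $n_k$ independent examples. We write $L_{S_k}$ and $L_{\mathcal D_k}$ for the empirical and population means of $\ell(yf(\mathbf x))$, where $\ell(z)=\log(1+e^{-z})$. Forgetting is measured by $\mathrm{Err}$, the probability that the final network misclassifies an example from $\mathcal D_1$.

### 1.2. Main Contributions

Let $c$ be the cosine of the angle between $\mu_1$ and $\mu_2$. For a network with width $m$, activation degree $q>2$ and initialization scale $\sigma_0$, put

$$n=\max\{n_1,n_2\},\quad \mathrm{SNR}_k=\frac{\|\mu_k\|_2}{\sigma_{p_k}\sqrt d},\quad \nu_k=\sigma_0\sigma_{p_k}\sqrt d,\quad \mathcal E=\exp\Big(-\frac{m^{2/q}}{64\nu_1^2}\Big).$$

**Theorem 1.2** (Informal). *Under the conditions of [W], for every $\epsilon>0$, gradient descent reaches training loss at most $\epsilon$ and test loss at most $6\epsilon+e^{-n^2}$ on task 2 with high probability. There are constants $0<C_1<C_2<1$ for which:*

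1. *$\mathrm{Err}\le\mathcal E$ if $-C_1\le c\le1$.*
2. *$\mathrm{Err}\ge1-\mathcal E$ if $-1\le c<-C_2$.*
3. *With both labels replayed, $\mathrm{Err}\le\mathcal E$ if $-(1+C_2)/2\le c<0$.*

This compares with [W] as follows.

- **The error rate is corrected.** In place of $\mathcal E$, [W] prints $\exp(-Cm^{2q-2}n^{2q}/q^2)$. Our bound implies that rate when $\nu_1\le m^{1+1/q-q}n^{-q}$, which is automatic for $q\le1+\sqrt2$. By Proposition 3.4, this restriction on $\nu_1$ is necessary up to a logarithmic factor.
- **The replay result is stronger.** It reaches loss $\epsilon$ at any fixed obtuse angle below $\pi$, with one stored example per label. We also prove the formal version in [W], which asks only for loss $\epsilon^C$, for every buffer.
- **The iteration bound is smaller.** The term $m^3/\epsilon$ becomes $m^{1+1/q}/\epsilon$.

## 2. Preliminaries

**Notation.** Given an accuracy $\epsilon$ and a failure probability $\delta$, set

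$$\lambda=-c,\quad s=\sigma_0\|\mu_2\|_2,\quad \omega_k=\frac{\|\mu_k\|_2^q}{\|\mu_2\|_2^q},\quad \Lambda=\log\frac1\epsilon,\quad \iota=\log\frac{2mn}{\delta}.$$

For $v$ in $\mathbb R^m$ or $\mathbb R^{2m}$, let $\|v\|=(m^{-1}\sum_i|v_i|^q)^{1/q}$. Its positive and negative parts are $v_+,v_-\ge0$. Inequalities between vectors are coordinatewise.

Constants, including those in $\lesssim$ and $O(\cdot)$, may depend on $q$ and $\|\mu_1\|_2/\|\mu_2\|_2$, as $C_1,C_2$ do in [W, Lemmas F.19–F.20]. For replay they may also depend on a fixed $\lambda_0\in(0,1)$. They never depend on the large constant $A$ of Condition 3.1, which is chosen last.

**Neural Network Model.** The filters $w_{j,r}$, with $j=\pm1$ and $r\in[m]$, start as independent $N(0,\sigma_0^2I)$ vectors. The output is

$$f(\mathbf x)=\frac1m\sum_{j,r}j\big[\langle w_{j,r},y\mu_k\rangle_+^q+\langle w_{j,r},\xi\rangle_+^q\big].$$

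**Training Algorithm.** Phase $k$ takes $t_k$ gradient steps of size $\eta_k$ on the average loss over $N_k$ examples. Phase 1 uses $S_1$, and phase 2 continues from its last iterate. In *standard CL*, phase 2 uses $S_2$. In *replay*, it uses $S_2$ together with a buffer $S^*\subseteq S_1$, and we assume $0<\lambda\le\lambda_0$. Define

$$h_k=\frac{q\eta_k\|\mu_2\|_2^2\,n_k}{mN_k},\qquad \tau_k(x)=\frac C{h_k}\Big(s^{2-q}+\frac{(m\Lambda)^{1/q}}x\Big),$$

with $C$ a sufficiently large constant. A run is *admissible* if $h_kt_k\le\epsilon^{-3}$ for both phases and, in the case of replay, phase 1 ends with $L_{S_1}\le\epsilon$.

## 3. Main Results

The following assumptions are implied by Condition 3.1 and the SNR hypothesis of [W], with the logarithmic factors made explicit.

**Condition 3.1.** *For $k=1,2$ and a sufficiently large constant $A$:*

1. *$d\ge Amn^2\iota$ and $m,n_k\ge A\log(2/\delta)$.*
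2. *$\eta_k\|\mu_k\|_2^2\le1/(A\Lambda)$.*
3. *$\max\{\sigma_0\|\mu_k\|_2,\nu_k\}\le(A\iota)^{-1}m^{-\max\{1,2/(q-2)\}}n^{-\max\{1,1/(q-2)\}}$.*
4. *$n_k\mathrm{SNR}_k^q\ge A\iota^{q/2}$.*

We also take $\epsilon\le s^{(q-2)/2}$ throughout. Larger targets are recovered after Theorem 3.3. Then

$$m^2n\le s^{2-q}\le\epsilon^{-2},\qquad \nu_k\le(A\iota mn)^{-1},\qquad h_k\le1, \tag{3.1}$$

and $\Lambda$ is as large as we wish when $A$ is large. Under Condition 3.1, the next three results hold on a single event of probability at least $1-\delta$.

**Theorem 3.2** (Standard CL). *Each phase $k$ reaches $L_{S_k}\le\epsilon$ within $\tau_k(\epsilon)$ steps, an admissible number. Stop the phases at any admissible times with these losses. Then $L_{\mathcal D_2}\le6\epsilon+e^{-n^2}$, and there are constants $0<C_1<C_2<1$ such that:*

1. *If $c\ge0$, then $L_{\mathcal D_1}\le6\epsilon+e^{-n^2}$ and $\mathrm{Err}\le\mathcal E$.*
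2. *If $-C_1\le c<0$, then $\mathrm{Err}\le\mathcal E$.*
3. *If $-1\le c<-C_2$, then $\mathrm{Err}\ge1-\mathcal E$.*

**Theorem 3.3** (Replay-based CL). *Fix $\lambda_0\in(0,1)$, for instance $(1+C_2)/2$, and let $-\lambda_0\le c<0$. Stop phase 1 as above. Suppose that either*

1. *the buffer contains both labels, and $x=\epsilon$; or*
2. *the buffer is arbitrary, $\kappa>0$ is a sufficiently small constant, $\epsilon^\kappa\le s^{q-2}$, and $\epsilon^\kappa\le x\le1$.*

*Then at some $t_2\le\tau_2(x)$ we have $L_{S_2}\le x$, $L_{\mathcal D_2}\le6x+e^{-n^2}$ and $\mathrm{Err}\le\mathcal E$.*

The statements in [W] assert that suitable stopping times exist for an arbitrary target $\epsilon_0$, which we may take to be at most $1$. To obtain them, use $\epsilon=\min\{\epsilon_0,s^{(q-2)/2}\}$. By (3.1), $m^{1/q}/\epsilon\le m^{1/q}/\epsilon_0+s^{2-q}$, so

$$\tau_2(\epsilon)=\frac{N_2}{n_2}\,\widetilde O\Big(\frac{m}{\eta_2\sigma_0^{q-2}\|\mu_2\|_2^q}+\frac{m^{1+1/q}}{\eta_2\epsilon_0\|\mu_2\|_2^2}\Big).$$

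Theorem 3.3 of [W] asks for loss $\epsilon_0^C$, and its iteration bound contains $m^{2/q}\epsilon_0^{-p}$ for a constant $p>0$, written $k^q$ there. Apply our second case with $\kappa\le p/2$, $\epsilon=\min\{\epsilon_0,s^{(q-2)/\kappa}\}$ and $x=\epsilon_0^\kappa$. That bound follows because

$$m^{1+1/q}/x\le m^2+m^{2/q}x^{-2}\le ms^{2-q}+m^{2/q}\epsilon_0^{-p}.$$

The factors $N_2/n_2$ and $\|\mu_2\|_2^{-2}$, suppressed in that theorem, appear in [W, Lemmas 4.6 and H.14].

**Proposition 3.4** (Sharpness). *At every iterate of every admissible run,*

$$\min\{\mathrm{Err},1-\mathrm{Err}\}\ge\exp\big(-C(m\Lambda)^{2/q}/\nu_1^2\big).$$

For a counterexample to the printed rate, take

$$q=3,\quad m=n_1=n_2=n,\quad d=n^9,\quad \|\mu_k\|_2=\sigma_{p_k}\sqrt d=1,\quad \sigma_0=n^{-4},\quad \eta_k=\delta=1/n.$$

Let $\epsilon=n^{-D}$ for any fixed $D\ge2$. For large $n$, the conditions of both papers hold. At all stopping times up to $n^{3D}$, Proposition 3.4 bounds both the error and the accuracy of standard CL below by $\exp(-\widetilde O(n^{26/3}))$. The upper bounds printed in [W], which also works with polynomial training times, are $\exp(-\Omega(n^{10}))$. The discrepancy arises in [W, (F.6)], where a high-probability bound on preactivations is used as a global Lipschitz constant.

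## 4. Proof Roadmap

Define the signal coordinates $z_{k,j,r}=j\omega_k^{-1/q}\langle w_{j,r},\mu_k\rangle$, and abbreviate $a=z_1$ and $b=z_2$, both in $\mathbb R^{2m}$. A superscript $0$ marks initialization, a bar marks the end of phase 1, and a prime marks the next iterate.

*Class $(k,y)$* consists of the examples of task $k$ with label $y$. Their signal patch contributes the margin

$$M_{k,y}=\omega_k\Phi_y(z_k),\qquad \Phi_y(z)=\|(z_y)_+\|^q-\|(z_{-y})_-\|^q.$$

Write $R_{k,y}=\|(z_{k,y})_+\|$ and $U_{k,y}=\|(z_{k,-y})_-\|$ for the two norms.

In phase $k$, give an example $i$ from task $l$ the weight

$$\gamma_i=h_k\omega_l\,|\ell'(y_if(\mathbf x_i))|/n_k.$$

Let $\gamma_{l,y}$ be the total weight of the examples of class $(l,y)$ used in that phase. A gradient step adds to $w_{j,r}$ the sum over these examples of

$$\frac{j\gamma_i}{\omega_l\|\mu_2\|_2^2}\Big[\langle w_{j,r},y_i\mu_l\rangle_+^{q-1}\mu_l+y_i\langle w_{j,r},\xi_i\rangle_+^{q-1}\xi_i\Big]. \tag{4.1}$$

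Since the noise is orthogonal to both signals,

$$a'=a+D_1+cD_2,\qquad b'=b+D_2+cD_1, \tag{4.2}$$

$$D_{l,j,r}=\gamma_{l,j}(z_{l,j,r})_+^{q-1}+\gamma_{l,-j}(z_{l,j,r})_-^{q-1}\ge0.$$

Thus $a-cb$ increases by $(1-c^2)D_1$, and $b-ca$ increases by $(1-c^2)D_2$. We work on the event of Lemma B.1. There, each label occurs at least $n_k/4$ times in $S_k$, and all initial signal coordinates have magnitude at most $\zeta=O(s\sqrt\iota)=O(1/A)$. Consequently

$$a-cb\ge-2\zeta,\qquad b-ca\ge-2\zeta,\qquad \bar b-c\bar a=b^0-ca^0. \tag{4.3}$$

The next proposition contains all the estimates on training. It is proved in Appendix C.

**Proposition 4.1.** *Every admissible run satisfies the following, with sums taken over the steps of the indicated phase.*

1. *Each training example of class $(k,y)$ has $|yf(\mathbf x_i)-M_{k,y}|\le1/2$. The matrix with rows $\Pi w_{j,r}$ has all $2m$ singular values in $[\sigma_0\sqrt d/2,\,2\sigma_0\sqrt d]$.*
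2. *$\|a\|,\|b\|\lesssim\Lambda^{1/q}$.*
3. *In phase $k$, $\sum_t\gamma_{k,y}\lesssim s^{2-q}$ and $\sum_t\gamma_{k,y}(R_{k,y}^{q-1}+U_{k,y}^{q-1})\lesssim(m\Lambda)^{1/q}$.*
4. *During replay, $R_{1,y}\gtrsim\Lambda^{1/q}$ and $\sum_t\gamma_{1,y}\lesssim m$.*

Both $\log\ell$ and $\log|\ell'|$ are 1-Lipschitz. By item 1, the loss and loss derivative of each training example are therefore within a factor $\sqrt e$ of their values at $M_{k,y}$. Setting $\mathcal L_k=\frac12\sum_y\ell(M_{k,y})$, we get

$$\mathcal L_k\le2\sqrt e\,L_{S_k},\qquad\text{so}\qquad L_{S_k}\le\epsilon\ \Longrightarrow\ \min_yM_{k,y}\ge\Lambda/2. \tag{4.4}$$

Appendix D converts margins into test performance.

**Lemma 4.2.** *Along an admissible run, $L_{\mathcal D_k}\le\sqrt e\,\mathcal L_k+e^{-n^2}$. If both $M_{1,y}\ge1$, then $\mathrm{Err}\le\mathcal E$. If both $M_{1,y}\le-1$, then $\mathrm{Err}\ge1-\mathcal E$.*

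### 4.1. Proof for Continual Learning

**Convergence.** This argument applies to every phase, including replay. Suppose a step of phase $k$ starts with $L_{S_k}>x$, where $\epsilon\le x\le1$. Some example then has loss above $x$. Since $|\ell'|=1-e^{-\ell}$, its class has $\gamma_{k,y}\gtrsim h_kx$.

If $R_{k,y}\ge1$, the step contributes $\gtrsim h_kx$ to the second sum in Proposition 4.1(3). If $R_{k,y}<1$, then $M_{k,y}\le\omega_k$, so the step contributes $\gtrsim h_k$ to the first sum. Hence

$$\#\{\text{steps starting with }L_{S_k}>x\}\le\tau_k(x)/2. \tag{4.5}$$

By (3.1), $h_k\tau_k(x)\lesssim\epsilon^{-2}$, so $\lfloor\tau_k(x)\rfloor+1$ steps are admissible. One of them starts with $L_{S_k}\le x$. Whenever $L_{S_k}\le x$, (4.4) and Lemma 4.2 give $L_{\mathcal D_k}\le6x+e^{-n^2}$, because $2e<6$.

It remains to determine the task-1 margins. Without replay, $D_1=0$ in phase 2, so

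$$a-\bar a=c\,(b-\bar b),\qquad b\ge\bar b. \tag{4.6}$$

**Acute angle.** If $c\ge0$, then $a\ge\bar a$. The function $\Phi_y$ is nondecreasing in each coordinate. Thus $M_{1,y}\ge\bar M_{1,y}\ge\Lambda/2$ and $\mathcal L_1\le\bar{\mathcal L}_1\le2\sqrt e\,\epsilon$. Lemma 4.2 gives the first case.

**Obtuse angle.** On a ball of radius $O(\Lambda^{1/q})$, the function $\Phi_y$ is $O(\Lambda^{1-1/q})$-Lipschitz for $\|\cdot\|$. By (4.6) and Proposition 4.1(2), $\|a-\bar a\|\lesssim\lambda\Lambda^{1/q}$. Therefore

$$M_{1,y}\ge(1/2-C\lambda)\Lambda\ge1$$

whenever $\lambda$ is at most a small constant $C_1$.

For $\lambda$ near $1$, compare $a$ with $-\lambda b$ instead. By (4.6),

$$a+\lambda b=(1-\lambda^2)\bar a+\lambda(\bar b+\lambda\bar a).$$

By (4.3), this vector has norm $O((1-\lambda^2+\zeta)\Lambda^{1/q})$. Also $\Phi_y(-\lambda b)=-\lambda^qM_{2,-y}\le-\lambda^q\Lambda/2$. Hence

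$$M_{1,y}\le-\omega_1\big(\lambda^q/2-C(1-\lambda^2+\zeta)\big)\Lambda\le-1$$

for $C_2<\lambda\le1$, with a suitable constant $C_2\in(C_1,1)$. Lemma 4.2 completes the proof of Theorem 3.2. ∎

### 4.2. Proof for Replay Methods

Suppose label $y$ occurs in the buffer. Whenever $M_{1,y}<1$, a single stored example with that label gives $\gamma_{1,y}\gtrsim h_2/n$. By Proposition 4.1(4), this happens at only $O(mn/h_2)=O(s^{2-q}/h_2)$ steps.

Adding this count to (4.5), we find $t_2\le\tau_2(x)$ at which

$$L_{S_2}\le x\quad\text{and}\quad M_{1,y}\ge1\ \text{ for every label }y\text{ in the buffer}. \tag{4.7}$$

Lemma 4.2 and (4.4) now prove the first case of Theorem 3.3. For the second case, Appendix E shows that an absent label also has $M_{1,y}\ge1$ at this time. ∎

## 5. Conclusion and Future Work

A bound on total gradient weight gives convergence, control of the noise and the benefit of replay. Identity (4.6) gives the dependence on the angle. Together they prove the theorem of [W], with its error exponent corrected. The behavior of standard CL for $-C_2\le c<-C_1$ is not determined here.

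## A. Related Work

### A.1. Feature Learning Theory

The noise expansion (C.1) and the last-crossing argument of Lemma C.1 come from Cao et al. (2022), and both are used in [W]. We apply the latter to the norm of a whole class. Inequality (C.4) is a form of the tensor power method estimates of Allen-Zhu and Li (2023) and Jelassi and Li (2022). Zhang et al. (2025, Lemma E.7) give a version with variable weights. Controlling noise through summed loss derivatives also occurs in Cao et al. and in Jelassi and Li. Here the sum is bounded over an entire phase at once, even when two tasks compete.

### A.2. Theoretical Analysis of CL

The model and the theorem are due to [W], whose proof is the only earlier one we know. Our coordinate $b-ca$ corresponds to their direction $\mu_1^\perp$. Li et al. (2025) study forgetting in a multi-view data model. Ding et al. (2026) study full replay with cubic activation and nonnegatively correlated signals.

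## B. Preliminary Lemmas

Let $u_i=\xi_i/\|\xi_i\|_2$, where $i$ ranges over both training sets.

**Lemma B.1.** *Put $\zeta=C_0s\sqrt\iota$ for a large absolute constant $C_0$. With probability at least $1-\delta$:*

1. *Each label occurs at least $n_k/4$ times in $S_k$.*
2. *$|z^0_{k,j,r}|\le\zeta$, $|\langle w^0_{j,r},u_i\rangle|\le C_0\sigma_0\sqrt\iota$, and $|\langle u_i,u_{i'}\rangle|\le1/(2n)$ for $i\ne i'$.*
3. *$\|\xi_i\|_2\le2\sigma_{p_k}\sqrt d$ for $i\in S_k$. The matrix with rows $\Pi w^0_{j,r}$ has its singular values in $[\frac34\sigma_0\sqrt d,\frac54\sigma_0\sqrt d]$.*
4. *For each $j$ and each choice of sign, some $r$ satisfies $\pm a^0_{j,r}\ge s$ and $b^0_{j,r}-ca^0_{j,r}\ge s\sqrt{1-c^2}$.*

*Proof.* Let $d'\ge d-2$ be the rank of $\Pi$. Hoeffding's inequality bounds each failure probability in item 1 by $e^{-n_k/8}$. Item 2 follows from Gaussian tails and the bound $\mathbb P(|\langle u,v\rangle|>x)\le2e^{-d'x^2/2}$ for independent uniform unit vectors in $\mathbb R^{d'}$.

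For $p\le d'$, the singular values of a $p\times d'$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt{d'}$ with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2012, Corollary 5.35). Taking $x=\sqrt d/8$ and $p\in\{1,2m\}$ gives item 3.

Finally, $a^0_{j,r}$ and $b^0_{j,r}-ca^0_{j,r}$ are independent centered Gaussians with standard deviations $s$ and $s\sqrt{1-c^2}$. Each neuron therefore satisfies item 4 with probability at least $1/40$, independently of the others. A union bound and Condition 3.1(1) finish the proof. ∎

## C. Signal-noise Analysis

We prove Proposition 4.1. Accumulating the updates (4.1) gives

$$\Pi w_{j,r}=\Pi w^0_{j,r}+\sum_i\rho_{j,r,i}u_i. \tag{C.1}$$

We show by induction over the run that all $|\rho_{j,r,i}|\le\sigma_0$. The coefficients start at zero.

At any iterate where this bound holds, Lemma B.1 gives $|\langle w_{j,r},u_i\rangle|\lesssim\sigma_0\sqrt\iota$. Each training noise preactivation is then $O(\nu_k\sqrt\iota)=O(1/A)$. Moreover, the matrix with rows $\Pi w_{j,r}$ has moved by at most $2n\sqrt{2m}\,\sigma_0\le\sigma_0\sqrt d/4$ in Frobenius norm. Thus item 1 holds at that iterate.

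Now truncate the run after any step, and assume the bound on $\rho$ at the start of every step taken. Sections C.1 and C.2 prove items 2–4 for the truncated run, using item 1 only at those starting iterates. Section C.3 then proves the bound on $\rho$ after the last step. We write $h$ for the current $h_k$.

### C.1. Size of the Signal Coordinates

Call task $k$ *active* in phase $k$, and call both tasks active during replay. For an active task, the cross term in (4.2) is nonpositive.

Every class weight is $O(1/(Am\Lambda))$. So if an active task $l$ has $\|z_l\|\lesssim\Lambda^{1/q}$, then $\gamma_{l,y}|z_{l,j,r}|^{q-2}=O(1/A)\le1/2$. By (4.2), it follows that

$$z_{l,j,r}\le0\ \Longrightarrow\ z'_{l,j,r}\le0,\qquad R'_{l,y}\le R_{l,y}\big(1+m\gamma_{l,y}R_{l,y}^{q-2}\big). \tag{C.2}$$

**Lemma C.1.** *For each fixed $\beta\in(0,1)$ there is a constant $C_\beta$ with the following property. Let $H\ge mn$ and $C_\beta\log H\le B^q\lesssim\Lambda$. Follow a class of an active task through at most $H/h$ consecutive steps, each of which satisfies (C.2) and starts with $U\le\beta B$. If initially $R\le\beta B$, then $R\le B$ after every step.*

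*Proof.* By induction, assume $R\le B$ at all earlier iterates. Consider the last iterate with $R\le\sqrt\beta B$. If it is the current one, we are done. Otherwise, the step from it multiplies $R$ by at most $1+O(1/A)$.

Every later step starts with $M\ge c_\beta B^q$, where $c_\beta=\min_l\omega_l\cdot(\beta^{q/2}-\beta^q)>0$. It therefore has $\gamma\lesssim hne^{-c_\beta B^q}$. Together, these steps multiply $R$ by at most

$$\exp\big(O(H^2B^{q-2}e^{-c_\beta B^q})\big).$$

Both factors are at most $\beta^{-1/4}$ when $A$ and $C_\beta$ are large. ∎

To prove item 2, take the phases in order and set $H=\epsilon^{-3}$. Use $\beta=1/2$ in a phase without replay and $\beta=(1+\lambda_0)/2$ in replay. Choose $B=O(\Lambda^{1/q})$ such that $B^q\ge C_\beta\log H$ and $\|a\|,\|b\|\le\beta B$ at the start of the phase.

We claim that all active classes satisfy $R\le B$ and $U\le\beta B$. If this holds so far, then (C.2) applies, and Lemma C.1 gives $R\le B$ at the next iterate. Without replay, the active coordinates are nondecreasing, so $U$ cannot increase. With replay, (4.3) gives

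$$U_{l,y}\le\lambda R_{3-l,-y}+2\zeta, \tag{C.3}$$

which is at most $\beta B$. This proves the claim. The coordinates of an inactive task move $c$ times as far as those of the active task, so item 2 follows. In particular, (C.2) holds throughout.

### C.2. Total Gradient Weight

**Summing over neurons.** For an active task $l$, the vector $D_l$ is the increment of $z_l$ in a phase without replay. In replay, it is the increment of $(z_l+\lambda z_{3-l})/(1-\lambda^2)$. Telescoping and item 2 give

$$\sum_t\sum_{j,r}D_{l,j,r}\lesssim m\Lambda^{1/q}.$$

Since $\sum_r|v_r|^{q-1}\ge m^{1-1/q}\|v\|^{q-1}$, every active class satisfies

$$\sum_t\gamma_{l,y}\big(R_{l,y}^{q-1}+U_{l,y}^{q-1}\big)\lesssim(m\Lambda)^{1/q}. \tag{$*$}$$

This includes the second bound of item 3.

**Following one neuron.** For $x>0$ and $0\le\alpha x^{q-2}\le1/2$, the mean value theorem gives

$$x^{2-q}-(x+\alpha x^{q-1})^{2-q}\gtrsim\alpha,\qquad (x-\alpha x^{q-1})^{2-q}-x^{2-q}\lesssim\alpha. \tag{C.4}$$

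Hence a positive sequence with $x_{t+1}\ge x_t+\alpha_tx_t^{q-1}$, for such $\alpha_t$, has $\sum_t\alpha_t\lesssim x_0^{2-q}$. For the first bound of item 3, it suffices to find such a sequence with $x_0\gtrsim s$ and $\alpha_t$ a constant multiple of $\gamma_{k,y}$. In each case we use a neuron $(y,r)$ from Lemma B.1(4) and omit its indices.

- *Phase 1.* Choose the neuron with $a^0\ge s$, and take $x=a$.
- *Standard phase 2.* If $c\ge0$, use the same neuron, which has $\bar a\ge s$. If $c<0$, choose the neuron with $a^0\le-s$. In phase 1 it obeys $|a'|=|a|-\gamma_{1,-y}|a|^{q-1}$. The phase-1 bound and the second inequality of (C.4) give $-\bar a\gtrsim s$. In both cases,
$$\bar b=c\bar a+(b^0-ca^0)\gtrsim\big(|c|+\sqrt{1-c^2}\big)s\ge s.$$
Take $x=b$. This covers $c=-1$ as well.
- *Replay.* Choose the neuron with $a^0\le-s$. By (C.2), it always has $a\le0$. Thus $x=b+\lambda a$ satisfies $x\le b$, starts at no less than $s\sqrt{1-\lambda_0^2}$, and obeys $x'\ge x+(1-\lambda_0^2)\gamma_{2,y}x^{q-1}$.

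The smallness required in (C.4) was established just before (C.2). This proves item 3.

**The replayed classes.** Since $a+\lambda b$ is nondecreasing, (4.3) gives

$$(1-\lambda^2)\bar a\le a+\lambda b+2\zeta.$$

We deduce that

$$(1-\lambda^2)\bar R_{1,y}\le R_{1,y}+O(\sqrt\zeta\,\Lambda^{1/q}).$$

If $\lambda\le\sqrt\zeta$, this follows from item 2. If $\lambda>\sqrt\zeta$, argue coordinatewise. A neuron with $\bar b\le0$ keeps $b\le0$, so $(1-\lambda^2)\bar a\le a+2\zeta$. A neuron with $\bar b>0$ has $\bar a\le2\zeta/\lambda\le2\sqrt\zeta$ by (4.3).

By (4.4), $\bar R_{1,y}\gtrsim\Lambda^{1/q}$. As $\zeta$ is small, $R_{1,y}\gtrsim\Lambda^{1/q}$ throughout replay. Then $(*)$ gives $\sum_t\gamma_{1,y}\lesssim m$, proving item 4.

### C.3. Noise Analysis

Weights within a class differ by a factor of at most $e$. By item 3, an example $i\in S_l$ therefore receives total weight $O(s^{2-q}/n_l)$ in phase $l$. By item 4, replay adds at most $O(m)$, and $m\le s^{2-q}/n_l$. By (4.1), a step changes its coefficient by

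$$|\rho'_{j,r,i}-\rho_{j,r,i}|=\frac{\gamma_i\|\xi_i\|_2^q}{\omega_l\|\mu_2\|_2^2}\langle w_{j,r},u_i\rangle_+^{q-1}\lesssim\sigma_0\gamma_i\,\frac{s^{q-2}\iota^{q/2}}{\mathrm{SNR}_l^q}.$$

Summing over the run gives

$$|\rho_{j,r,i}|\lesssim\frac{\sigma_0\iota^{q/2}}{n_l\mathrm{SNR}_l^q}\le\frac{\sigma_0}{A}.$$

For large $A$, this closes the induction and proves Proposition 4.1. ∎

## D. Loss Analysis

Fix the weights and draw a fresh example of class $(k,y)$. Its margin is $M_{k,y}+Z$, where

$$Z=\frac ym\sum_{j,r}j\,(X_{j,r})_+^q,\qquad X_{j,r}=\langle w_{j,r},\xi\rangle.$$

By Proposition 4.1(1), $X$ is a centered Gaussian vector whose covariance has eigenvalues in $[\nu_k^2/4,4\nu_k^2]$.

*Proof of Lemma 4.2.* For a standard Gaussian $g\in\mathbb R^{2m}$, suitably coupled with $X$,

$$|Z|\le\|X\|_2^q/m\le(2\nu_k\|g\|_2)^q/m.$$

By (3.1), $\mathbb EZ^2\le1$. Markov's inequality and $\mathbb Ee^{\|g\|_2^2/4}=2^m$ give

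$$\mathbb P(|Z|>1/2)\le2^m\exp\Big(-\frac{m^{2/q}}{32\nu_k^2}\Big)\le\exp\Big(-\frac{m^{2/q}}{64\nu_k^2}\Big).$$

This proves both statements about $\mathrm{Err}$. Since $\ell$ and $\log\ell$ are 1-Lipschitz,

$$\ell(M+Z)\le\sqrt e\,\ell(M)+|Z|\,\mathbf 1\{|Z|>1/2\}.$$

By Cauchy–Schwarz and (3.1), the last term has mean at most $e^{-n^2}$. ∎

*Proof of Proposition 3.4.* Take $k=1$ and fix $j$. Consider the event that $X_{j,1}>(m|M_{1,y}|)^{1/q}$ and all other coordinates of $X$ are nonpositive. On this event the margin has sign $yj$.

The density of $X$ is at least $4^{-2m}$ times that of $N(0,\nu_1^2I/4)$. The event therefore has probability at least

$$8^{-2m}\,\mathbb P\Big(N(0,1)>\frac{2(m|M_{1,y}|)^{1/q}}{\nu_1}\Big)\ge\exp\Big(-\frac{C(m\Lambda)^{2/q}}{\nu_1^2}\Big).$$

Here we used $|M_{1,y}|\lesssim\Lambda$ and $m\le\nu_1^{-2}$. Taking $j=-y$ bounds the error, and taking $j=y$ bounds the accuracy. ∎

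## E. Buffers That Miss a Label

Assume the second case of Theorem 3.3, and let label $y$ be absent from the buffer. By Proposition 4.1(4), $R_{1,y}\ge2B$ throughout replay, where $B=c_0\Lambda^{1/q}$ for a constant $c_0>0$.

Put $H=\epsilon^{-2\kappa}$, with $\kappa\le1$ small enough that $C_{1/2}\log H\le B^q$. Since $m^2n\le s^{2-q}\le\epsilon^{-\kappa}$ and $x\ge\epsilon^\kappa$, we have $H\ge mn$ and $\tau_2(x)\le H/h_2$ for large $A$. Write $R,U,\gamma$ for the quantities of class $(2,-y)$. We show that $R\le B$ for the first $H/h_2$ steps.

Up to the first iterate with $U\le B/4$, or throughout if there is none, Proposition 4.1(3) gives $\sum_t\gamma\lesssim m$. By (4.3) and $\bar a\ge-\zeta$, we have $\bar b\le3\zeta$. Induction using (4.2) and (C.2) then gives

$$b_{-y,r}\le3\zeta\exp\Big((6\zeta)^{q-2}\sum_t\gamma\Big)\le6\zeta,$$

because $m\zeta^{q-2}$ is small by Condition 3.1(3). So $R\le B/2$ up to and including that iterate.

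Next, $\max\{(b_{y,r})_-,2\zeta\}$ never increases. Indeed, if $a_{y,r}>0$, then $D_{1,y,r}=0$ because label $y$ is absent, so $b_{y,r}$ cannot decrease. If $a_{y,r}\le0$, then $a'_{y,r}\le0$, and (4.3) gives $b'_{y,r}\ge-2\zeta$.

From that iterate onward we therefore have $U\le B/4+2\zeta\le B/2$, and Lemma C.1 gives $R\le B$. Finally, (C.3) yields

$$M_{1,y}\ge\omega_1\big[(2B)^q-(B+2\zeta)^q\big]\ge1.$$

Together with (4.7), this completes the proof of Theorem 3.3. ∎
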